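# The integrality gap of nonlinear Bayesian experimental design, counted in sensors

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove rounding guarantees for relaxed sensor placement with arbitrary priors and nonlinear forward maps. We assume independent Gaussian noise, and that the noise-free data lie in a known compact, symmetric, convex set $K$. Our randomized sum-up rounding uses only $K$, the weights and a tolerance $\eta$. From a relaxed design of total weight $k$ it produces at most $k+\tilde O(1+d)$ distinct sensors. Here $d$ is the total sensitivity of $K$, which extends the effective dimension, and $\tilde O$ hides powers of the logarithms of the number of sites, the signal amplitude and $1/\eta$. On average over the rounding, at most $\eta$ is lost in the expected posterior variance of any quantity of norm at most one, and in the expected information gain about any quantity. This holds simultaneously for all priors and forward maps with data in $K$. For fields of Hölder smoothness $\beta>0$ in dimension $P$ and a fixed noise level, the overhead is $\tilde O(k^{P/(P+2\beta)})$ sensors. An example on a uniform mesh shows that no method can lower this exponent at inverse-polynomial tolerance. For every $K$ with nonempty interior and all small $\eta$, the worst-case overhead of such a simultaneous rounding equals the worst-case total sensitivity up to logarithmic factors, provided the latter lies between a constant and $k$.

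**Keywords** Optimal experimental design · Sum-up rounding · Nonlinear Bayesian inverse problem · Integrality gap

**Mathematics Subject Classification** 62K05 · 90C10 · 62B15

## 1 Introduction

Choosing $k$ sensor locations among $n$ candidates is an integer program. A standard remedy gives each candidate a weight in $[0,1]$, optimizes the weights, and rounds. A fractional weight describes a sensor of reduced precision, which the experimenter does not have. The basic question is how many real sensors are needed to do as well as the fictitious ones.

Yu and Anitescu [25] extended sum-up rounding (SUR) [24] to several dimensions and proved that the A- and D-optimality gaps vanish under mesh refinement. Their theorems concern a linear integral operator, a rectangular domain, and a Gaussian prior with covariance proportional to the identity. In their scaling the total signal-to-noise ratio stays bounded. They name other domains, other priors and nonlinear models as open directions.

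Much is known for linear models. Finite-dimensional rounding guarantees appear in [3,17,21], and SUR along space-filling curves is analyzed for control problems in [20]. The closest result to ours is due to Dereziński, Liang and Mahoney [8]. For a given linear Gaussian model, they construct a determinantal point process whose expected posterior covariance is at most that of the relaxed design. Its expected size exceeds $k$ by at most the effective dimension.

These design results use the fact that the criterion depends on a sum of rank-one matrices. That structure is absent when the model is nonlinear or the prior is not Gaussian. In practice one uses Laplace approximations [2], linear surrogates [14], or apportionment rules [13]. The greedy $1-1/e$ guarantee [15] covers information about the whole parameter, but neither posterior variance nor information about a quantity of interest. Asymptotic equivalence of regression and white noise [5,23] compares real and idealized data for all bounded losses. It needs smoothness above $P/2$ (see [6]), and its error is dictated by the smoothness.

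We work with the exact criteria. Suppose that the noise is independent and Gaussian, and that the noise-free data, in units of the noise level, lie in a compact symmetric convex set $K\subset[-\sqrt\rho,\sqrt\rho]^n$. Theorems 1 and 2 turn any relaxed design $w$ into a random set $S$ with
$$|S|\le\sum_i w_i+C\log^7(2n\rho/\eta)\,(1+d(w))\ \text{ always},\qquad \mathbb E\,U(1_S)\ge U(w)-\eta .$$
Here $d(w)$ is defined in (2), and $U$ is any of the A- and D-criteria (1), for any prior and forward map with data in $K$. The rounding never evaluates the model. Theorems 3 and 4 give lower bounds that match up to logarithms. We know of no earlier comparable guarantee for these criteria in nonlinear models.

The proof rests on a formula for the Hessian of $U$ that is common to both criteria. It shows two sources of loss. The first is proportional to the posterior variance of the signal at the site being rounded, and we control it by predicting that signal from the other sites. The second comes from interaction between sensors, and appears when one weight is lowered to pay for raising another. We control it by spreading each rounding error over all remaining sites, and by a reverse Poincaré inequality.

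Several tools are borrowed. The derivative formulas come from the calculus of [12,22]. Rounding along directions of convexity goes back to [1], and spreading the error over later units is used in survey sampling [4]. Sensitivities were introduced in [16]. Our predictor combines affine minimax estimation [9], robust means [7], and iteration over independent batches as in [11]. Comparing two experiments over all priors and targets is the "less noisy" order of information theory; see [19].

Section 2 sets up the criteria and their derivatives. Section 3 defines the rounding and bounds the number of sensors. Section 4 compares the rounded and relaxed designs. Section 5 treats smooth fields and proves the lower bounds. Section 6 discusses limitations.

## 2 Estimation framework

### 2.1 Parameter-to-observable map

The parameter $\theta$ has an arbitrary prior on a standard Borel space. A measurable map gives the noise-free readings $g=g(\theta)\in\mathbb R^n$ at the candidate sites. They are measured in units of the noise standard deviation, after subtracting a known reference.

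We fix a compact convex set $K=-K\subset\mathbb R^n$ and a number $\rho\ge1$ with $h_j^2\le\rho$ for all $h\in K$ and all $j$. A model is *admissible* if $g\in K$ almost surely. Typically $K$ expresses an a priori estimate for the governing equation.

### 2.2 Design of experiments problems

A design $x\in[0,1]^n$ produces the data
$$Y^x_j=\sqrt{x_j}\,g_j+Z_j,\qquad j=1,\dots,n,$$
where $Z$ is standard Gaussian and independent of $\theta$. This gives the weighted likelihood of [25]; see also [18]. For $x=1_S$ it is the experiment with one sensor at each site of $S$.

For a quantity of interest $Q=Q(\theta)$ we maximize one of
$$U_A(x)=-\mathbb E\,\|Q-\mathbb E[Q\mid Y^x]\|^2,\qquad U_D(x)=I(Q;Y^x).\tag{1}$$
For $U_A$, the quantity $Q$ takes values in the unit ball of a separable Hilbert space. For $U_D$ it takes values in any standard Borel space. A criterion (1) of an admissible model is called *admissible*. Since $-1\le U_A\le0$ and $0\le U_D\le n\rho/2$, any two of its values differ by at most $n\rho$. Corollary 3 treats unbounded models.

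### 2.3 Sensitivities

Write $\|h\|_w^2=\sum_jw_jh_j^2$ and $|w|=\sum_jw_j$. Define
$$s_i(w)=\max_{h\in K}\frac{h_i^2}{1+\|h\|_w^2},\qquad d(w)=\sum_iw_i(1-w_i)s_i(w),\qquad d_*(k)=\max_{|w|\le k}\sum_iw_is_i(w).\tag{2}$$
Then $s_i\le\rho$, $w_is_i\le1$ and $d(w)\le d_*(|w|)$. If $K$ is the image of the unit ball under a matrix $F$, then $s_i$ is the posterior variance of $(F\theta)_i$ under a standard Gaussian prior. In that case $\sum_iw_is_i$ is the usual effective dimension.

**Lemma 1** *Let all $w_j>0$. For each $i$ there are numbers $f_{ij}$ such that*
$$\sum_j f_{ij}^2/w_j\le s_i,\qquad \Big|h_i-\sum_jf_{ij}h_j\Big|\le\sqrt{s_i}\quad\text{for all }h\in K.$$

*Proof* By (2), $h_i\le\sqrt{s_i}\,(1+\|h\|_w)$ on $K$. Therefore
$$\max_{h\in K}\ \min_{\|c\|\le\sqrt{s_i}}\Big(h_i-\sum_jc_j\sqrt{w_j}\,h_j\Big)\le\sqrt{s_i}.$$
The minimax theorem gives one $c$ that works for all $h$. Take $f_{ij}=c_j\sqrt{w_j}$ and use $K=-K$. □

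### 2.4 Derivatives of the criteria

Put $z_j=\sqrt{x_j}\,Y_j^x$. The posterior has density proportional to $\exp(z\cdot g-\frac12\|g\|_x^2)$ with respect to the prior. Let $\langle\cdot\rangle$ be the posterior mean and $V_{ij}$ the posterior covariance of $g_i$ and $g_j$. Let $\langle\cdot\rangle_Q$ and $V^Q_{ij}$ be the same objects when $Q$ is also given. Define
$$b_i=\begin{cases}\langle Qg_i\rangle-\langle Q\rangle\langle g_i\rangle&\text{for }U_A,\\ (\langle g_i\rangle_Q-\langle g_i\rangle)/\sqrt2&\text{for }U_D,\end{cases}\qquad \kappa_{ij}=\partial_{z_j}b_i .$$
In both cases $\|b_i\|^2\le2\rho$ and $\kappa_{ij}=\kappa_{ji}$.

**Lemma 2** *An admissible criterion $U$ is continuous and nondecreasing on $[0,1]^n$. It is twice continuously differentiable in the coordinates that are positive, and*
$$\partial_iU=\mathbb E\|b_i\|^2,\qquad \partial_i\partial_jU=\mathbb E\|\kappa_{ij}\|^2-2\,\mathbb E\,[V_{ij}\,b_i\cdot b_j].\tag{3}$$

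*Proof* For bounded $f(\theta)$, all derivatives of $\langle f\rangle$ in $(x,z)$ are multiples of cumulants of bounded variables, and so are bounded. Since $z_j=x_jg_j+\sqrt{x_j}Z_j$, dominated convergence gives continuity. For smooth $\Phi(x,z)$ with bounded derivatives, Gaussian integration by parts and conditioning on $z$ give
$$\partial_j\,\mathbb E\Phi=\mathbb E\,\mathcal D_j\Phi,\qquad \mathcal D_j=\partial_{x_j}+\langle g_j\rangle\partial_{z_j}+\tfrac12\partial_{z_j}^2 .$$
Direct differentiation shows that $\mathcal D_j\langle f\rangle=0$ and
$$\mathcal D_j(\Phi\Psi)=\Phi\mathcal D_j\Psi+\Psi\mathcal D_j\Phi+\partial_{z_j}\Phi\,\partial_{z_j}\Psi.$$

For $U_A=\mathbb E\|\langle Q\rangle\|^2-\mathbb E\|Q\|^2$, these rules give $\mathcal D_i\|\langle Q\rangle\|^2=\|b_i\|^2$ and $\mathcal D_jb_i=-V_{ij}b_j$. This yields (3). The same calculation with $g_i$ in place of $Q$ gives
$$\partial_j\mathbb EV_{ii}=-\mathbb EV_{ij}^2.\tag{4}$$

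For $U_D=I(g;Y^x)-I(g;Y^x\mid Q)$, we use the identity $\partial_iI(g;Y^x)=\frac12\mathbb EV_{ii}$ of [12]. It gives $\partial_iU_D=\frac12\mathbb E(V_{ii}-V^Q_{ii})=\mathbb Eb_i^2$. Since $\kappa_{ij}=(V^Q_{ij}-V_{ij})/\sqrt2$, (4) gives
$$\partial_i\partial_jU_D=\tfrac12\mathbb E[(V_{ij}^Q)^2-V_{ij}^2]=\mathbb E\kappa_{ij}^2+\mathbb E[V_{ij}(V^Q_{ij}-V_{ij})].$$
By the law of total covariance, $\mathbb E[V^Q_{ij}-V_{ij}\mid z]=-2\mathbb E[b_ib_j\mid z]$. This proves (3), and monotonicity follows. □

## 3 A randomized sum-up rounding procedure

### 3.1 Basic rounding strategy

Formula (3) shows that a small bias toward selection pays for the randomness of rounding.

**Proposition 1** *Suppose $g_j^2\le\rho_j$ almost surely, with $\rho_j>0$. Select the sites independently with probabilities $p_j(w_j)$, where $p_j(t)=(1-e^{-2\rho_jt})/(1-e^{-2\rho_j})$. Then both criteria (1) satisfy*
$$\mathbb EU(1_S)\ge U(w),\qquad \mathbb E|S|\le|w|+2\sum_j\rho_jw_j(1-w_j).$$

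*Proof* By (3), $\partial_j^2U\ge-2\rho_j\partial_jU$. So $e^{2\rho_jx_j}\partial_jU$ is nondecreasing in $x_j$, which means that $U$ is a convex function of $p_j(x_j)$. Apply Jensen's inequality to one coordinate at a time.

The Green function of $-d^2/dt^2$ on $[0,1]$ with pole $w_j$ is at most $w_j(1-w_j)$, and $\int_0^1|p_j''|=2\rho_j$. This bounds $p_j(w_j)-w_j$. □

The expected overhead is $O(1)$ if $\rho_j=O(1/n)$, which is the order of the signal variance in [25]. At a fixed noise level, however, the bound is of order $k$. The size of $S$ also fluctuates by order $\sqrt k$. The next procedure removes both defects.

### 3.2 The rounding algorithm

Fix $w\in[0,1]^n$ and $\eta\in(0,1)$. Discard the sites with $w_j=0$ and write $s_j=s_j(w)$. With a sufficiently large absolute integer constant $\ell_0$, set
$$\ell=\ell_0+\lceil\log(n\rho/\eta)\rceil,\qquad a_j=w_j(1-w_j),\qquad \gamma_j=162\,\ell^4s_j,\qquad \omega_j=\min\{1,1/(32\gamma_j)\},$$
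$$\Gamma=\sum_ja_j\gamma_j=162\,\ell^4d(w),\qquad M=e^4(\ell+2)^2(1+\Gamma),\qquad L=2(M+\ell),\qquad B=16L .$$
In particular $B\ge1700\,\ell^2(1+\Gamma)$.

Call a site *heavy* if $w_j=1$ or $w_j\gamma_j>1/64$. Number the other sites $1,\dots,N$ in any order, and let
$$A_i=B+\sum_{i<j\le N}a_j .$$

**Algorithm.** Select all heavy sites and set $\tau_0=0$. For $i=1,\dots,N$ do the following.

1. Let $\bar w_i=w_i+\tau_{i-1}a_i$. Find $p_i\in[0,1]$ with $\alpha_i(p_i)=\bar w_i$, where
$$\alpha_i(t)=\omega_i\big(t-c_it(1-t)\big),\qquad c_i=8\gamma_i\omega_i+4L/A_i .$$
2. Draw $u_i$ uniformly from $[0,1]$ and put $\xi_i=1\{u_i\le p_i\}$. Select site $i$ if $\xi_i=1$.
3. Set
$$\tau_i=\tau_{i-1}-\frac{\xi_i-p_i}{A_i}+\frac{8\Gamma p_i(1-p_i)}{A_i^2}.$$
If $|\tau_i|>1/4$, abort and return the empty set.

If the algorithm does not abort, it returns the set $S$ of selected sites.

Step 1 is well defined. Since $c_i\le1/2$, the function $\alpha_i$ increases from $0$ to $\omega_i$. Since site $i$ is not heavy, $w_i/2\le\bar w_i\le\min\{1,2w_i\}\le\omega_i$. From $\alpha_i(t)\le\omega_it$ we also get
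$$p_i\ge w_i/(2\omega_i).\tag{5}$$

As in SUR, the accumulated rounding error is fed back into later decisions. Here it is carried by $\tau$ and shared among all remaining sites. Section 5.3 explains why passing it to the next site does not work.

### 3.3 Properties of the rounding

Let $x^{(i)}$ be the design after step $i$. It equals $1$ at heavy sites, $\xi_j$ at sites $j\le i$, and $w_j+\tau_ia_j$ at sites $i<j\le N$.

**Theorem 1** *The algorithm aborts with probability at most $2e^{-\ell^2}$. Its output always satisfies $S\subset\operatorname{supp}w$ and*
$$|S|\le|w|+C\big(\ell^3+\ell^7d(w)\big),$$
*where $C$ is an absolute constant.*

*Proof* We have $p_i/2\le\bar w_i/\omega_i\le p_i$ and $\bar w_i(1-\bar w_i)\le2a_i$. Hence
$$p_i(1-p_i)\le4a_i/\omega_i\le4a_i(1+32\gamma_i).\tag{6}$$
Since $A_{i-1}=A_i+a_i\le2A_i$,
$$a_i/A_i^2\le2(1/A_i-1/A_{i-1}),\qquad a_i/A_i\le2\log(A_{i-1}/A_i).$$
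Summing over the steps performed gives
$$\sum_i\frac{p_i(1-p_i)}{A_i^2}\le\frac8B+\frac{128\Gamma}{B^2}\le\frac9B,\qquad \sum_i\frac{p_i(1-p_i)}{A_i}\le8\ell+1.\tag{7}$$

The total drift of $\tau$ is therefore at most $72\Gamma/B\le1/8$. Its martingale part has increments at most $b=1/B$ in absolute value and predictable variance at most $v=9/B$. By Freedman's inequality [10], such a martingale reaches absolute value $t$ with probability at most $2\exp(-t^2/(2v+2bt))$. For $t=1/8$ this is at most $2e^{-B/1200}\le2e^{-\ell^2}$.

For the size, let $m_i=|x^{(i)}|+B\tau_i$. Heavy sites satisfy $1-w_j\le64a_j\gamma_j$, so $m_0\le|w|+64\Gamma$. The random term cancels in each increment:
$$m_i-m_{i-1}=\xi_i-\bar w_i+A_i(\tau_i-\tau_{i-1})=p_i-\bar w_i+8\Gamma p_i(1-p_i)/A_i .$$
Moreover,
$$p_i-\bar w_i=\bar w_i(1-\omega_i)/\omega_i+c_ip_i(1-p_i).$$
The first term on the right vanishes if $\omega_i=1$. Otherwise it is at most $32\gamma_i\bar w_i(1-\bar w_i)\le64\gamma_ia_i$. Together with (6), this gives
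$$m_i-m_{i-1}\le96\gamma_ia_i+(4L+8\Gamma)\,p_i(1-p_i)/A_i .$$
If the algorithm does not abort, then by (7)
$$|S|=m_N-B\tau_N\le|w|+160\Gamma+(4L+8\Gamma)(8\ell+1)+4L .$$
The claim follows because $L\le C\ell^2(1+\Gamma)$. □

## 4 Approximation of the design criteria

We need one estimate for each term of the Hessian (3). The first says that a partly rounded design still predicts the signal at every site.

**Lemma 3** *Let $R$ be a set of sites that are not heavy. Let $T_1,\dots,T_\ell$ be independent random subsets of $R$, each containing every $j\in R$ independently with probability $q_j=w_j/(2\ell\omega_j)$. Suppose that we observe independent $y_j\sim N(g_j,1)$ for $j\in\bigcup_rT_r$, and $y_j\sim N(g_j,2/w_j)$ for $j\notin R$. There is a randomized predictor $\hat g\in[-\sqrt\rho,\sqrt\rho]^n$ such that, for every fixed $g\in K$,*
$$\mathbb P\big((\hat g_j-g_j)^2>\gamma_j\text{ for some }j\big)\le2n(\ell+1)e^{-2\ell^2}.$$

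*Proof* Put $u=2\ell^2$ and $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$, as in [7]. Then $e^{\pm\psi(t)}\le1\pm t+t^2/2$. If the $X_j$ are independent and $\sum_j\mathbb EX_j^2\le v$, Markov's inequality with $t=\sqrt{2u/v}$ gives
$$\mathbb P\Big(\Big|t^{-1}\sum_j\psi(tX_j)-\sum_j\mathbb EX_j\Big|>\sqrt{2uv}\Big)\le2e^{-u}.\tag{8}$$

Split each observation at a site of $R$ into $\ell$ independent variables $y_j^{(r)}\sim N(g_j,\ell)$. To do this, add to $(y_j,\dots,y_j)$ a centered Gaussian vector with covariance $\ell I-\mathbf 1\mathbf 1^T$.

Take $f_{ij}$ from Lemma 1. Outside an event of probability $2ne^{-u}$,
$$\Big|\sum_{j\notin R}f_{ij}(y_j-g_j)\Big|\le2\sqrt{us_i}\quad\text{for all }i.\tag{9}$$

We construct predictors $\hat g^{(r)}$ with $|\hat g^{(r)}_j-g_j|\le\Delta_r\sqrt{s_j}$ for all $j$, where the $\Delta_r$ are deterministic. If $s_j=0$, then $g_j=0$ and we predict $0$. By (2) we may start with $\hat g^{(0)}=0$ and $\Delta_0=\sqrt{1+n\rho}\le e^\ell$.

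In round $r$, condition on the earlier rounds and on the observations outside $R$. Assume that (9) and the bound for $r-1$ hold. For fixed $i$ and $j\in R$, put
$$X_j=1\{j\in T_r\}\,f_{ij}\,(y_j^{(r)}-\hat g_j^{(r-1)})/q_j .$$
These variables are independent with means $f_{ij}(g_j-\hat g_j^{(r-1)})$, and
$$\sum_{j\in R}\mathbb EX_j^2\le\sum_j\frac{f_{ij}^2}{w_j}\,2\ell\omega_j(\Delta_{r-1}^2s_j+\ell)\le s_i\Big(\frac{\Delta_{r-1}^2}{2592\,\ell^3}+2\ell^2\Big)=:v .$$
With $t$ as in (8), define
$$\hat g_i^{(r)}=\sum_{j\notin R}f_{ij}y_j+\sum_{j\in R}f_{ij}\hat g_j^{(r-1)}+t^{-1}\sum_{j\in R}\psi(tX_j).$$
By Lemma 1, (8) and (9), outside a further event of probability $2ne^{-u}$ we have, for all $i$,
$$|\hat g_i^{(r)}-g_i|\le\sqrt{s_i}\,\big(1+2\sqrt u+2\ell\sqrt u+\Delta_{r-1}/e\big).$$
So we may take $\Delta_r=5\ell\sqrt u+\Delta_{r-1}/e$. Then $\Delta_\ell\le9\ell\sqrt u$, and $\Delta_\ell^2s_j\le\gamma_j$. Clip $\hat g^{(\ell)}$ to $[-\sqrt\rho,\sqrt\rho]^n$. □

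The second estimate bounds the interaction of a sensor with all the others by its own marginal value.

**Lemma 4** *Consider an admissible criterion at a design $x$. Let $0\le v_j\le x_j$, and let $\hat g$ be a bounded randomized predictor based on $Y^x$. For every integer $m\ge2$ and every $M>0$,*
$$\sum_jv_j\mathbb E\|\kappa_{ij}\|^2\le(M+m)\,\mathbb E\|b_i\|^2+2\rho\,(m+2)^{2m+4}M^{1-m}\,\mathbb E\|g-\hat g\|_v^{2m}.$$

*Proof* Ignore the sites with $x_j=0$ and put $c_j=v_j/x_j\le1$. For fixed $\theta$ we have $\sqrt{v_j}\,\partial_{z_j}=\sqrt{c_j}\,\partial_{Z_j}$. Let $\nabla^r b_i$ be the array of all $r$-fold derivatives of this form. Expand $b_i=\sum_\nu\hat b_\nu H_\nu(Z)$ in orthonormal Hermite polynomials. In the Hilbert–Schmidt norm,
$$\mathbb E_Z\|\nabla^rb_i\|^2=\sum_\nu W_r(\nu)\|\hat b_\nu\|^2,\qquad W_0=1,\quad W_r(\nu)=\sum_jc_j\nu_jW_{r-1}(\nu-e_j).$$
Since $c_j\le1$, induction gives $W_r\ge\prod_{t=0}^{r-1}(W_1-t)_+$. If $W_1>M+m$, then $W_m\ge W_1M^{m-1}$. So $W_1\le M+m+M^{1-m}W_m$ in all cases. Averaging over $\theta$ gives
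$$\sum_jv_j\mathbb E\|\kappa_{ij}\|^2\le(M+m)\mathbb E\|b_i\|^2+M^{1-m}\mathbb E\|\nabla^mb_i\|^2 .$$

Let $X_j=\sqrt{v_j}(g_j-\hat g_j)$. Cumulants of order at least two are invariant under shifts. So for $U_A$, the array $\nabla^mb_i$ is the posterior joint cumulant of $(Q,g_i,X,\dots,X)$, with $m$ copies of $X$.

The moment–cumulant formula writes this cumulant as a sum of tensor products of moments, indexed by the partitions of $m+2$ items. The absolute values of the coefficients sum to at most $(m+2)^{m+2}$. By Hölder's inequality, each product has norm at most $\sqrt\rho\,\langle\|X\|^m\rangle$.

For $U_D$, the array is $1/\sqrt2$ times the difference of the cumulants of $(g_i,X,\dots,X)$ under $\langle\cdot\rangle_Q$ and $\langle\cdot\rangle$. The same bound applies to each. In both cases Jensen's inequality gives
$$\mathbb E\|\nabla^mb_i\|^2\le2\rho(m+2)^{2m+4}\,\mathbb E\|X\|^{2m}.$$
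□

We can now prove the main result.

**Theorem 2** *For every $w\in[0,1]^n$ and $\eta\in(0,1)$, the output $S$ of the algorithm satisfies*
$$\mathbb E\,U(1_S)\ge U(w)-\eta\tag{10}$$
*for every admissible criterion $U$.*

*Proof* Fix a step $i$. Condition on $u_1,\dots,u_{i-1}$ and assume that the algorithm has not aborted. Write $p,A,\omega,\alpha$ for $p_i,A_i,\omega_i,\alpha_i$. Sums over $j>i$ run over $i<j\le N$.

*A curve through the current design.* For $t\in[0,1]$ put
$$\zeta(t)=-\frac{t-p}{A}+\frac{8\Gamma}{A^2}\big(p(1-p)-t(1-t)\big).$$
Let $x(t)$ agree with $x^{(i-1)}$, except that
$$x_i(t)=\alpha(t),\qquad x_j(t)=w_j+(\tau_{i-1}+\zeta(t))a_j\quad(i<j\le N).$$
Then $x(p)=x^{(i-1)}$ and $x(\xi_i)\le x^{(i)}$. We have
$$0<\alpha'\le2\omega,\qquad \alpha''=16\gamma_i\omega^2+\frac{8L\omega}{A},\qquad|\zeta'|\le\frac2A,\qquad\zeta''=\frac{16\Gamma}{A^2}.\tag{11}$$
In particular $|\zeta|\le1/4$, so $w_j/2\le x_j(t)\le1$ for $i<j\le N$.

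Put $\varphi(t)=U(x(t))$ and $\delta=x'(t)$. For $0<t<1$, Lemma 2 gives
$$\varphi''=\alpha''\partial_iU+\zeta''\sum_{j>i}a_j\partial_jU+\sum_{j,l}\delta_j\delta_l\mathbb E\|\kappa_{jl}\|^2-2\,\mathbb E\sum_{j,l}\delta_j\delta_lV_{jl}\,b_j\cdot b_l.\tag{12}$$

*A predictor along the curve.* We apply Lemma 3 with $R=\{1,\dots,i\}$. Put a site $j<i$ in $\bigcup_rT_r$ exactly when $u_j\le1-(1-q_j)^\ell$. Use auxiliary randomness to decide which of the $T_r$ contain it, with the correct conditional law. By (5), $1-(1-q_j)^\ell\le\ell q_j\le p_j$, so every such site has been selected.

Put site $i$ in none of the $T_r$. This amounts to conditioning the law in Lemma 3 on an event of probability at least $1/2$, because $\ell q_i\le1/2$. Every site outside $R$ has weight at least $w_j/2$, and we add noise to make its variance exactly $2/w_j$.

The predictor $\hat g$ can thus be computed from $Y^{x(t)}$ and auxiliary randomness. Let $\varepsilon$ be its probability of failure given $u_1,\dots,u_{i-1}$, and set $\varepsilon=0$ if the algorithm has aborted. This number does not depend on $t$. Its average over the history satisfies
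$$\mathbb E\varepsilon\le4n(\ell+1)e^{-2\ell^2}\le e^{-\ell^2}.\tag{13}$$

*The last term of (12).* Let $\pi$ be the probability of failure given also the data and the auxiliary randomness. Its mean is $\varepsilon$. The posterior mean minimizes squared error, so $V_{jj}\le\gamma_j+4\rho\pi$ for all $j$. By the Cauchy–Schwarz inequality,
$$\sum_{j,l}\delta_j\delta_lV_{jl}\,b_j\cdot b_l\le2\alpha'^2V_{ii}\|b_i\|^2+2\zeta'^2\Big(\sum_{j>i}a_jV_{jj}\Big)\Big(\sum_{j>i}a_j\|b_j\|^2\Big).$$
Using (11), $\|b_j\|^2\le2\rho$ and $\sum_{j>i}a_j\le A$, we obtain
$$2\,\mathbb E\sum_{j,l}\delta_j\delta_lV_{jl}\,b_j\cdot b_l\le16\gamma_i\omega^2\partial_iU+\frac{16\Gamma}{A^2}\sum_{j>i}a_j\partial_jU+256\rho^2\varepsilon.\tag{14}$$

*The third term of (12).* Apply Lemma 4 with $m=\ell$, with $v_j=a_j/2$ for $i<j\le N$, and with $v_j=0$ elsewhere. We have $\|g-\hat g\|_v^2\le\Gamma$ if the predictor succeeds, and $\|g-\hat g\|_v^2\le n\rho\le e^\ell$ always. By the choice of $M$,
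$$\sum_{j>i}a_j\mathbb E\|\kappa_{ij}\|^2\le L\,\partial_iU+r,\qquad r=4\rho(\ell+2)^4Me^{-4\ell}(1+e^{\ell^2}\varepsilon).$$
Among the products $\delta_j\delta_l$, only those that pair $i$ with a later site can be negative. Therefore
$$\sum_{j,l}\delta_j\delta_l\mathbb E\|\kappa_{jl}\|^2\ge-\frac{8\omega}{A}(L\,\partial_iU+r)\ge-\frac{8L\omega}{A}\partial_iU-r.\tag{15}$$

*Summation.* Insert (11), (14) and (15) into (12). The first derivatives of $U$ cancel, leaving $\varphi''\ge-(r+256\rho^2\varepsilon)$. Since $\xi_i$ has mean $p$ and $U$ is continuous and nondecreasing,
$$\mathbb E[U(x^{(i)})\mid u_1,\dots,u_{i-1}]\ge U(x^{(i-1)})-\tfrac18(r+256\rho^2\varepsilon).$$
Sum over the steps, using (13) and $U(x^{(0)})\ge U(w)$. Aborting costs at most $n\rho$, so Theorem 1 gives
$$U(w)-\mathbb EU(1_S)\le n\rho(\ell+2)^4Me^{-4\ell}+32n\rho^2e^{-\ell^2}+2n\rho e^{-\ell^2}.$$
Finally, $M\le C\ell^6n$ and $e^{-\ell}\le\eta/(n\rho)$. The right side is at most $C\ell^{10}e^{-\ell}\eta$, which is at most $\eta$ for large $\ell_0$. □

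For a fixed criterion, some realization of $S$ is at least as good as the average. This bounds the integrality gap.

**Corollary 1** *Let $U$ be admissible. Let $U_{\rm int}(k)$ and $U_{\rm rel}(k)$ be its maxima over binary and relaxed designs of total weight at most $k$. Then*
$$U_{\rm int}(k)\le U_{\rm rel}(k)\le U_{\rm int}\big(k+C\ell^7(1+d_*(k))\big)+\eta .$$

Because the law of $S$ does not depend on the prior, there is also a version with no prior.

**Corollary 2** *Let $g(\theta)\in K$ and $\|Q(\theta)\|\le1$ for all $\theta$. For every estimator $\hat Q$ based on $Y^w$ there is an estimator $\tilde Q$ based on $(S,Y^{1_S})$ such that*
$$\mathbb E_\theta\|\tilde Q-Q(\theta)\|^2\le\mathbb E_\theta\|\hat Q-Q(\theta)\|^2+\eta\quad\text{for every }\theta .$$

*Proof* We may assume $\|\hat Q\|\le1$. Estimators with values in the unit ball form a convex, weakly compact subset of $L^2(\operatorname{law}(S)\otimes N(0,I))$. On this set each risk is convex and norm continuous, hence weakly lower semicontinuous.

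For every finitely supported prior, Theorem 2 gives an estimator that satisfies the inequality on average over $\theta$. By the minimax theorem, any finitely many of the inequalities can hold together. By compactness, all of them can. □

Gaussian and other unbounded priors are handled by truncation.

**Corollary 3** *Let $\mathcal E$ be an event determined by $\theta$, of probability $1-\delta>0$, on which $g\in K$. If $\|Q\|\le R$ on $\mathcal E$ and $\mathbb E\|Q\|^2<\infty$, then (10) holds for $U_A$ with $\eta$ replaced by*
$$R^2\eta+\mathbb E[(R+\|Q\|)^2;\mathcal E^c].$$
*If $\mathbb E\|g\|^2<\infty$, then (10) holds for $U_D$ with $\eta$ replaced by*
$$\eta+2H(\delta)+\tfrac12\mathbb E[\|g\|^2;\mathcal E^c],$$
*where $H$ is the binary entropy.*

*Proof* Apply Theorem 2 to the prior conditioned on $\mathcal E$. For $U_A$, use the posterior mean of that model as the estimator under $S$. Revealing $1_{\mathcal E}$ can only reduce the risk under $w$.

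For $U_D$, conditioning on $1_{\mathcal E}$ changes each mutual information by at most $H(\delta)$. On $\mathcal E^c$ the information lies between $0$ and $\frac12\mathbb E[\|g\|^2\mid\mathcal E^c]$. □

## 5 Examples and lower bounds

### 5.1 Smooth fields

**Lemma 5** *Partition the sites into $J$ groups. Suppose that on each group there is a subspace of dimension at most $r$ that approximates every $h\in K$ within $\epsilon$ in the maximum norm. Then $d_*(k)\le4rJ+(4r+2)k\epsilon^2$.*

*Proof* Consider a group of total weight $k'$, and let $\tilde h$ approximate $h$ on it. Multiply its subspace by $\operatorname{diag}(\sqrt w)$, and let $\pi_i$ be the diagonal entries of the orthogonal projection onto the result. Then $\sum\pi_i\le r$ and
$$w_i\tilde h_i^2\le\pi_i\|\tilde h\|_w^2\le2\pi_i(\|h\|_w^2+k'\epsilon^2).$$
Hence $w_is_i\le2w_i\epsilon^2+4\pi_i(1+k'\epsilon^2)$. Sum over the sites. □

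Let $K_{\beta,\lambda}$ consist of the values at the sites of the functions on $[0,1]^P$ with $C^\beta$ Hölder norm at most $\lambda$. In statements about this class, constants may depend on $P$ and $\beta$.

**Corollary 4** *Let $K=K_{\beta,\lambda}$ with $\beta>0$, and let the sites be arbitrary points of $[0,1]^P$. Every relaxed design of total weight $k$ can be rounded so that (10) holds and*
$$|S|\le k+C\ell^7\big(1+(\lambda^2k)^{P/(P+2\beta)}\big).$$

*Proof* Use Taylor polynomials on $J$ equal cubes. Lemma 5 applies with $r\le C$ and $\epsilon=C\lambda J^{-\beta/P}$. Choose $J$ of order $1+(\lambda^2k)^{P/(P+2\beta)}$. □

As an example, take $-\nabla\cdot(\theta\nabla u)=f$ on the cube, with a fixed bounded $f$, zero boundary values, and $\theta$ between two positive constants. The De Giorgi–Nash–Moser estimate places all solutions in one Hölder ball. Suppose that the noise level is fixed and that $n$ and $1/\eta$ are polynomial in $k$. Then $k+o(k)$ sensors for $u$ suffice, for every prior on such coefficients.

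### 5.2 Lower bounds

Our examples ask for a weak local feature in the presence of an unknown background.

**Lemma 6** *Let $\emptyset\ne I\subset X\subset\{1,\dots,n\}$ and $0\le\mu\le1/4$. Let $G$ be a random vector in $K/2$ such that*
$$\tfrac34\mu\le\mathbb E\operatorname{Var}(G_i\mid\sqrt x\,G+Z)\le\mu\tag{16}$$
*for all $i\in I$ and all designs $x$ supported in $X$. Let $0<t\le1$, with $te_i\in K/2$ for $i\in I$. Take $Q$ uniform on $\{\pm e_i:i\in I\}$ and independent of $G$, and put $g=G+tQ$.*

*Let $w$ be supported in $X$ and equal to $1/2$ on $I$. Every random $S\subset X$ with $\mathbb EU_A(1_S)\ge U_A(w)-\eta$ satisfies*
$$\mathbb E|S\cap I|\ge|I|\Big(\frac12+\frac\mu8-Ct^2-\frac{2\eta|I|}{t^2}\Big).$$

*Proof* Let $\mathbb E_0$ refer to the model $Y=\sqrt x\,G+Z$, and put $t_i=t\sqrt{x_i}$. Relative to this model, the data given $Q=\pm e_i$ have likelihood ratio $\mathbb E_0[e^{\pm t_iZ_i-t_i^2/2}\mid Y]$. Define
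$$F_i=e^{-t_i^2/2}\,\mathbb E_0[\sinh(t_iZ_i)\mid Y],\qquad F=\frac1{|I|}\sum_{i\in I}e^{-t_i^2/2}\,\mathbb E_0[\cosh(t_iZ_i)\mid Y].$$
Bayes' rule gives $|I|^2(U_A(x)+1)=\sum_{i\in I}\mathbb E_0[F_i^2/F]$.

We have $F\ge e^{-1/2}$. Taylor expansion and Jensen's inequality give, with absolute constants,
$$\|F-1\|_{L^2}=O(t^2),\qquad\|F_i\|_{L^4}=O(t),\qquad\|F_i-t_i\mathbb E_0[Z_i\mid Y]\|_{L^2}=O(t^3).$$
Also $\operatorname{Var}_0(Z_i\mid Y)=x_i\operatorname{Var}_0(G_i\mid Y)$. Hence
$$|I|^2(U_A(x)+1)=t^2\sum_{i\in I}x_i\big(1-x_i\mathbb E_0\operatorname{Var}_0(G_i\mid Y)\big)+O(|I|t^4).$$
By (16), the sum is at most $|S\cap I|(1-3\mu/4)$ at $x=1_S$. It is at least $\frac12|I|(1-\mu/2)$ at $x=w$. The claim follows from $(1-\mu/2)/(1-3\mu/4)\ge1+\mu/4$. □

To check (16) we use a consequence of (4). A uniform random sign observed with total signal-to-noise ratio at most $1/4$ has expected posterior variance in $[3/4,1]$.

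The first lower bound concerns a single problem. It therefore applies to every method, including exact solution of the integer program.

**Theorem 3** *Let the sites be the uniform mesh of $n=n_1^P$ points in $[0,1]^P$. Let $K=K_{\beta,\lambda}$ with $n^{-1/2}\le\lambda\le cn^{\beta/P}$. There are an admissible criterion $U_A$ and an integer $k\in[cn,n]$ such that*
$$U_A(1_S)\ge U_{\rm rel}(k)-c\,n^{-3-4\beta/P}\quad\Longrightarrow\quad|S|\ge k+c\,(\lambda^2k)^{P/(P+2\beta)}.$$

*Proof* Divide the domain into $m^P$ equal cubes. In each cube place a rescaled copy of a fixed smooth bump, with values in $[0,1]$, supported in the interior, and equal to $1$ on the concentric cube of half the side. Let $G$ be the sum of these bumps with independent uniform signs and amplitude $\epsilon=c_1\lambda m^{-\beta}$. For small $c_1$ we have $G\in K/2$.

Choose the least $m\ge1$ with $\epsilon^2(2n_1/m)^P\le1/4$. Then $m\asymp(\lambda^2n)^{1/(P+2\beta)}$ and $n\epsilon^2\asymp m^P$. For small $c$ we also have $4m\le n_1$, so each cube contains at most $(2n_1/m)^P$ sites. The inner cubes together contain at least $n/4^P$ sites. Let $I$ be the set of these sites, with one removed if necessary so that $k=|I|/2$ is an integer.

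The signs remain independent under the posterior, and each has signal-to-noise ratio at most $1/4$. So (16) holds with $\mu=\epsilon^2$ and $X$ the whole mesh.

Put $t=c_2\lambda n^{-\beta/P}$ with $c_2$ small. A bump on the scale of the mesh shows that $te_i\in K/2$. For $\eta\le t^4/n$, the two error terms in Lemma 6 add up to at most $(C+2)t^2\le\mu/16$. Note that $t^4/n\ge c_2^4\,n^{-3-4\beta/P}$. Since $U_{\rm rel}(k)\ge U_A(\frac121_I)$, the lemma gives $|S|\ge k+|I|\epsilon^2/16$. □

The second lower bound shows that total sensitivity is the right quantity for general $K$.

**Theorem 4** *Suppose $\varrho e_i\in K$ for all $i$, where $0<\varrho\le1$. Let $\eta\le c\min\{\varrho^4,n^{-2}\}$, with $c$ a small absolute constant. For every integer $k\ge1$ there is a design $w$ with $|w|\le k$ and the following property. Every random $S\subset\operatorname{supp}w$ that satisfies (10) for all admissible $U_A$ has*
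$$\mathbb E|S|\ge|w|+\frac1{192}\min\Big\{k,\frac{d_*(k)}{\log_2(2\rho)}\Big\}-1.$$

*Proof* For a set of sites $X$, let $\Phi(X)=\sum_{i\in X}s_i(1_X)$. We first show that the design $w=\frac121_X$ requires
$$\mathbb E|S|\ge|w|+\Phi(X)/32-1.\tag{17}$$
Fix $i\in X$ and let $h$ attain $s_i(1_X)$. Take $G=\pm h/(2\sqrt{1+\|h\|_{1_X}^2})$ with a uniform sign. Then (16) holds with $I=\{i\}$ and $\mu=s_i(1_X)/4$. Lemma 6 with $t=\eta^{1/4}$ gives
$$\mathbb P(i\in S)\ge\tfrac12+s_i(1_X)/32-(C+2)\sqrt\eta.$$
Summing over $i\in X$ proves (17).

It remains to find a suitable $X$. Let $v$ attain $d_*(k)$ and write $s_i=s_i(v)$. Split the sites into the class $\{s_i\le2\}$, to which we assign $q=1$, and the classes $\{q<s_i\le2q\}$ for $q=2,4,\dots$. At most $\log_2(2\rho)$ classes are nonempty. So on one of them
$$\sigma:=\sum_iv_is_i\ge d_*(k)/\log_2(2\rho).$$

Form $X$ by choosing the sites of this class independently with probabilities $qv_i\le1$. Then $\mathbb E|X|\le k+\sigma$. If $h$ attains $s_i$, then $h/\sqrt q\in K$, and Jensen's inequality gives
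$$\mathbb E[s_i(1_X)\mid i\in X]\ge\frac{h_i^2}{q+h_i^2+q\|h\|_v^2}=\frac{s_i}{q+s_i}\ge\frac{s_i}{3q}.$$
Thus $\mathbb E\Phi(X)\ge\sigma/3$, and some realization has
$$\frac{\Phi(X)}{2k+|X|}\ge\frac{\sigma}{9k+3\sigma}.$$

Let $X'$ consist of the $\min\{2k,|X|\}$ sites of $X$ with the largest $s_i(1_X)$. Removing sites cannot decrease sensitivities, so
$$\Phi(X')\ge\frac{2k\,\Phi(X)}{2k+|X|}\ge\frac{\min\{k,\sigma\}}6 .$$
Apply (17) to $X'$. □

### 5.3 Discussion

Classical SUR cannot satisfy Theorem 2, for two reasons. Assume the hypotheses of Theorem 4 and take $w=(\frac12,\dots,\frac12)$.

First, Lemma 6 with $G=0$ shows that every site must be selected with positive probability. A deterministic rule that satisfies (10) for all admissible criteria must therefore select all $n$ sites.

Second, suppose that a rule keeps every partial sum at distance less than one from its relaxed value. It then selects exactly one of the first two sites, even if it is randomized. Let $g_1$ and $g_2$ be small multiples of independent signs, let the other readings vanish, and let $Q$ be the product of the signs. The relaxed design gives information about $Q$ and the rounded design gives none. So (10) fails for small $\eta$. This is the interaction term $\kappa_{ij}$ in (3).

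## 6 Conclusions

Under independent Gaussian noise and a convex a priori bound on the data, a relaxed design can be replaced by real sensors at an overhead governed by total sensitivity. One random design serves all admissible priors, forward maps and quantities of interest, for the exact A- and D-criteria. For Hölder fields the overhead is $(\lambda^2k)^{P/(P+2\beta)}$ up to logarithms, and Theorem 3 shows that this order is attained.

The results have several limits. The constants and the power $\ell^7$ are not optimized, and they are too large for small budgets. We do not solve the relaxed problem, which need not be convex. The lower bounds use goal-oriented A-criteria, and particular criteria may need fewer sensors. For a nonconvex family of signals, passing to a convex set $K$ may overstate the overhead. Correlated or non-Gaussian noise, and criteria other than (1), are not covered.
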